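# Minimax estimation of the ruin probability in a pure-jump Lévy risk model: the joint effect of initial surplus and sampling interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aggregate claims of an insurer form a pure-jump subordinator, observed on a grid of step $\Delta\le1$ up to time $T\ge1$. The premium rate is known and the safety loading is bounded away from zero. We determine the minimax risk for the ruin probability $\psi(u)$, up to constants independent of $T$, $\Delta$ and the initial surplus $u\ge1$. Under a bound on a moment of order $p>2$ of the Lévy measure, the minimax absolute error has order
$$\min\{T^{-1/2}u^{1-p/2},u^{1-p}\}+\Delta u^{-p}/\log(e+Tu^{-p}).$$
For non-degenerate classes with a bounded exponential moment of order $\theta$ and adjustment coefficient at most $r<\theta$, where $2r\ne\theta$, we obtain the exact order for $\log\psi(u)$. There, discrete sampling adds $\Delta e^{-(\theta-r)u}/\log(e+Te^{-\theta u})$ to the rate for continuous observation. In each class, one minimum distance estimator attains the rates for all $u\ge1$ simultaneously. No smoothness is assumed.

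*Keywords:* Ruin probability, Minimax risk, Relative error, Discrete observation, Minimum distance.

## 1. Introduction

Consider an insurer whose surplus at time $t$ is
$$U_t=u+ct-X_t. \tag{1.1}$$
Here $u\ge0$, the premium rate $c>0$ is known, and $X$ is a driftless subordinator with unknown Lévy measure $\nu$. Write $\bar\nu(x)=\nu(x,\infty)$, $\mu_k=\int x^k\nu(dx)$ and $\rho=\mu_1/c$. We wish to estimate
$$\psi(u)=\mathbb P\Big(\inf_{t\ge0}U_t<0\Big)$$
from the increments $Z_k=X_{k\Delta}-X_{(k-1)\Delta}$, $k=1,\dots,n$. We always take $0<\Delta\le1$ and $T=n\Delta\ge1$, and we use a quantitative safety loading condition.

**Assumption S** *For a fixed $\bar\rho\in(0,1)$, $\rho\le\bar\rho$.*

When individual claims are observed, root-$n$ theory is available from Hipp (1989), Pitts (1994) and Politis (2003), and Dussap (2022) obtains parametric rates for the integrated squared error. Shimizu and Zhang (2019) and Irie and Shimizu (2024) prove asymptotic normality of Laguerre estimators in Lévy models, using high-frequency data together with the large jumps. A surplus that grows with the sample size is considered by Grandell (1991) for the classical model, and by Shimizu (2021) for parametric Lévy models with $u=o(\sqrt T)$. Huang et al. (2024) study the related question of how much data is needed to estimate rare-event probabilities of sums.

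When only increments are available, the claims must also be disentangled from each other. Zhang and Yang (2013) construct a Fourier estimator with
$$\mathbb E|\hat\psi_m(u)-\psi(u)|\le C\sqrt u\,T^{-a/(2a+1)}. \tag{1.2}$$
They assume $\mu_4<\infty$, Sobolev smoothness $a$ for $\bar\nu$, and $n\Delta^{2a+2}\to0$. Necessarily $a<1/2$, so the rate is slower than $T^{-1/4}$, and the bound grows with $u$. Zhang and Yang (2014) treat low-frequency data. For regular compound Poisson models with $u$ and $\Delta$ fixed, den Boer and Mandjes (2017) obtain the rate $n^{-1/2}\log n$. These results do not show how the attainable accuracy depends jointly on $u$, $T$ and $\Delta$.

We determine this dependence for $u\ge1$ over polynomial and exponential moment classes, with matching upper and lower bounds (Theorems 1 and 2). Three consequences follow.

- Under the hypotheses of (1.2), our estimator has risk at most $C\min\{T^{-1/2}(1+u)^{-1},(1+u)^{-3}\}$ for all $u\ge0$.
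- Under a bound on $\mu_p$, $p>2$, the increments yield the same minimax order as the whole path exactly when $u^{p+2}$ is at least of order $n\Delta^3/\log^2(e+T)$.
- On a non-degenerate exponential class (Assumption E below) with $\Delta$ fixed, small ruin probabilities can be easier to estimate than moderate ones, even in relative terms. The best relative error is of order $1/\log T$ for fixed $u$, but is polynomially small for $u$ of order $\log T$.

Several of our tools are classical. Minimum distance estimation goes back to Wolfowitz (1957) and was applied to Lévy processes by Neumann and Reiß (2009). Kappus and Reiß (2010) treat arbitrary sampling frequencies, and a logarithmic gain from Fourier methods appears in Jacod and Reiß (2014). Contour shifts are standard in renewal theory (Stone (1965)). One lower bound uses the moment-matching measures of Lepski et al. (1999) and Cai and Low (2011). The main new steps are two stability inequalities, sharp in both $u$ and $\Delta$, which pass from the law of an increment to the ruin probability.

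Section 2 defines the estimator and Section 3 bounds its risk. Section 4 proves the lower bounds. Section 5 gives two examples and Section 6 concludes.

## 2. The estimator

Put $f=\bar\nu/c$ on $(0,\infty)$, $F(dx)=f(x)dx$ and $\mathcal U=\sum_{k\ge0}F^{*k}$. Let $V(x)=\mathcal U(x,\infty)$ for real $x$, and set $\psi=1$ on $(-\infty,0)$. The Pollaczek–Khinchine formula (Huzak et al. (2004)) says that $\psi=(1-\rho)V$. Equivalently, for $u\ge0$,
$$\psi(u)=\sum_{k\ge1}F^{\otimes k}\{x_1+\dots+x_{k-1}\le u<x_1+\dots+x_k\}. \tag{2.1}$$
With $A(s)=\int e^{sx}F(dx)$ and $h=c\Delta$, we have $\mathbb Ee^{sZ_1}=e^{hsA(s)}$ wherever $A(s)$ converges absolutely.

Fix $L>0$. We work under one of two tail conditions.

**Assumption H(p)** *For a fixed real $p>2$, $\mu_p\le L$.*

**Assumption E** *For fixed $0<r<\theta$ with $2r\ne\theta$,*
$$\int(e^{\theta x}-1)\nu(dx)\le L,\qquad \int(e^{rx}-1)\nu(dx)\ge cr.$$

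The last inequality says that the adjustment coefficient $R$, the root of $A(R)=1$, is at most $r$. Let $\mathcal H$ be the class of Lévy measures satisfying S and H(p), and let $\mathcal E$ be the class satisfying S and E. Unless stated otherwise, constants $C$ depend only on $c$ and the parameters of the class.

Let $G_\nu(x)=\mathbb P_\nu(Z_1>x)$ and $\hat G(x)=n^{-1}\sum_k\mathbf 1_{\{Z_k>x\}}$. Define
$$\|g\|_w^2=\int_0^\infty g(x)^2w(x)dx,\qquad w(x)=\begin{cases}(1+x)^{p-1}&\text{for }\mathcal H,\\ e^{\theta x}&\text{for }\mathcal E.\end{cases}$$
Choose $\hat\nu$ in the class such that
$$\|G_{\hat\nu}-\hat G\|_w<\inf_{\nu'}\|G_{\nu'}-\hat G\|_w+\Delta T^{-1/2}, \tag{2.2}$$
where the infimum is over the class. To make the choice measurable, take the first admissible member of a fixed sequence $(\nu_j)$ for which $(G_{\nu_j})$ is dense. Our estimator $\hat\psi$ is the ruin probability of $\hat\nu$. It has no cut-off parameter, and the same $\hat\nu$ serves for every $u$.

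## 3. Risk bounds

We write $\|\cdot\|_j$ for the $L_j$ norm. The only probabilistic estimate needed is the following.

**Lemma 1.** *On either class, $\int_0^\infty G_\nu w\le C\Delta$ and $\mathbb E\|G_{\hat\nu}-G_\nu\|_w\le C\Delta T^{-1/2}$. On $\mathcal H$, also $\mathbb EZ_1^j\le C\Delta$ for $1\le j\le p$.*

*Proof.* Let $v(x)=(1+x)^p$ or $e^{\theta x}$. Since $v$ is submultiplicative and $Z_1$ is a sum of jumps, the exponential formula for Poisson measures gives
$$\mathbb Ev(Z_1)\le\exp\Big\{\Delta\int(v-1)d\nu\Big\}\le1+C\Delta.$$
The first assertion follows because $w$ is a multiple of $v'$, and the last because $x^j\le(1+x)^p-1$. Moreover,
$$\mathbb E\|\hat G-G_\nu\|_w^2\le n^{-1}\int_0^\infty G_\nu w\le C\Delta^2/T.$$
Now use (2.2) and the triangle inequality. □

We next compare two measures $\nu_0,\nu_1$ of the same class, and index their associated objects by $0$ and $1$. Put
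$$g=\frac{G_1-G_0}{h},\quad \tilde g(s)=\int_0^\infty e^{sx}g(x)dx,\quad B=A_1-A_0,\quad D(x)=(F_1-F_0)(x,\infty).$$
Then $\rho_1-\rho_0=\int g$. Since $\mathcal U_1-\mathcal U_0=\mathcal U_0*\mathcal U_1*(F_1-F_0)$,
$$V_1-V_0=\mathcal U_0*\mathcal U_1*D. \tag{3.1}$$
Also $hs\tilde g(s)=e^{hsA_1(s)}-e^{hsA_0(s)}$, so that
$$\tilde g=WB,\qquad W(s)=\int_0^1e^{hs(A_0(s)+vB(s))}dv. \tag{3.2}$$
Here $W$ is the moment generating function of a mixture of the increment laws of $(1-v)\nu_0+v\nu_1$.

**Lemma 2.** *Suppose that $|A_0|\le K$ and $|\tilde g|\le\eta$ on the segment from $0$ to $s$, and that $\eta e^{(K+1)h|s|}\le1/2$. Then $|W(s)|\ge\frac12e^{-Kh|s|}$.*

*Proof.* Put $\zeta(s')=hs'B(s')$. On the segment, $|e^\zeta-1|=|hs'\tilde g\,e^{-hs'A_0}|\le1/2$. As $\zeta$ is continuous and $\zeta(0)=0$, it is the principal logarithm of $e^\zeta$. Hence $|\zeta|\le2|e^\zeta-1|$. Finally, $W=e^{hsA_0}(e^\zeta-1)/\zeta$, with the quotient equal to $1$ when $\zeta=0$. □

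For $u\ge1$ and $\epsilon>0$ define
$$\alpha(u,\epsilon)=\min\{\epsilon u^{1-p/2},u^{1-p}\}+\frac{\Delta u^{-p}}{\log(e+\epsilon^{-2}u^{-p})}.$$

**Proposition 1.** *If $\nu_0,\nu_1\in\mathcal H$ and $\|g\|_w\le\epsilon$, then*
$$|\psi_1(u)-\psi_0(u)|\le C\alpha(u,\epsilon),\qquad u\ge1, \tag{3.3}$$
$$\sup_{u\ge0}|\psi_1(u)-\psi_0(u)|\le C\big(\epsilon+F_0(0,\Delta]\big). \tag{3.4}$$

*Proof.* Among $k$ positive numbers with sum $x$, one is at least $x/k$. Since $f$ is nonincreasing, $f^{*k}(x)\le k\rho^{k-1}f(x/k)$. Together with $f(x)\le Cx^{-p}$, this gives
$$|V_i'(x)|\le Cx^{-p}\ \text{ for a.e. }x>0,\qquad V_i(x)\le C(1+x_+)^{1-p}. \tag{3.5}$$
Both assertions follow from (3.5) when $\epsilon$ exceeds a small constant, so we assume that it does not.

By the Cauchy–Schwarz inequality, $\|g\|_1\le C\epsilon$, and $\bar g(x)=\int_x^\infty g$ satisfies $|\bar g(x)|\le C\epsilon(1+x_+)^{1-p/2}$. In particular $|\psi_1-\psi_0|\le|V_1-V_0|+C\epsilon V_0$, and it suffices to bound $V_1-V_0$.

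*Step 1: deconvolution in a band.* Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $K_\ell$ have Fourier transform $\int e^{itx}K_\ell(x)dx=\chi(\Delta t/\ell)$. Here $1\le\ell\le1+\kappa\log(1/\epsilon)$, with a constant $0<\kappa\le1/(8c)$.

Lemma 2, with $K=1$ and $\eta=C\epsilon$, gives $|W(it)|\ge\frac12e^{-2c\ell}$ for $|t|\le2\ell/\Delta$. Put $m=\lfloor p\rfloor$. As $\mathcal H$ is convex, Lemma 1 bounds the derivatives of $W(it)$ of orders $1,\dots,m$ by $C\Delta$. Those of $1/W(it)$ are therefore at most $C\Delta e^{C\ell}$ on this band.

Let $k_0$ and $k_1$ have Fourier transforms
$$\frac{\chi(\Delta t)}{W(it)}\qquad\text{and}\qquad\frac{\chi(\Delta t/\ell)-\chi(\Delta t)}{itW(it)}.$$
Parseval's identity gives $\|k_0\|_2\le C\Delta^{-1/2}$ and $\|x^jk_0\|_2\le C\Delta^{1/2}$ for $1\le j\le m$. Applying the Cauchy–Schwarz inequality on $|x|\le\Delta$, $\Delta<|x|\le1$ and $|x|>1$, we obtain
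$$\int|k_0(x)|(1+|x|)^{p/2-1}dx\le C.$$
The transform of $k_1$ vanishes for $|t|\le1/\Delta$. It and its first $m$ derivatives are at most $Ce^{C_1\ell}/|t|$, where $C_1$ does not depend on $\kappa$. Thus
$$\|(1+|x|)^mk_1\|_2\le Ce^{C_1\ell}\sqrt\Delta.$$

By (3.2), $K_\ell*(f_1-f_0)=k_0*g-(k_1*g)'$. Integration over $(x,\infty)$ gives $K_\ell*D=k_0*\bar g+k_1*g$. Using $1+x_+\le(1+(x-v)_+)(1+|v|)$, and the Cauchy–Schwarz inequality for the second term, we get
$$|K_\ell*D(x)|\le C\epsilon(1+x_+)^{1-p/2}+Ce^{C_1\ell}\epsilon\sqrt\Delta\,(1+x_+)^{(1-p)/2}. \tag{3.6}$$
The measure $\mathcal U_0*\mathcal U_1$ has bounded mass and tail at most $C(1+x)^{1-p}$. Splitting the convolution (3.1) at $x/2$ shows that (3.6) also holds for $K_\ell*(V_1-V_0)$.

*Step 2: proof of (3.3).* Put $z=\epsilon^{-1}u^{-p/2}$. If $z<1$, (3.5) suffices. Otherwise take $\ell=1+\kappa\log z$, with $\kappa\le1/(4C_1)$. By (3.5) and the rapid decay of $K_\ell$,
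$$|V_i(u)-K_\ell*V_i(u)|\le Cu^{-p}\int|vK_\ell(v)|dv+C\int_{|v|>u/2}|K_\ell(v)|dv\le C\frac{\Delta u^{-p}}{\ell}.$$
Moreover,
$$e^{C_1\ell}\epsilon\sqrt\Delta\,u^{(1-p)/2}\le\epsilon u^{1-p/2}+\Delta u^{-p}\frac{e^{2C_1\ell}}{z},\qquad\frac{e^{2C_1\ell}}z\le\frac C{\sqrt z}\le\frac C\ell.$$
These bounds and (3.6) prove (3.3).

*Step 3: proof of (3.4).* We use the smoothing argument of Esseen (1945). Let $J$ be the Fejér density whose transform is supported in $[-1/\Delta,1/\Delta]$. Since $J*K_1=J$, Step 1 gives $\|J*(V_1-V_0)\|_\infty\le C\epsilon$. Choose $C_2$ such that $J$ has mass $3/4$ on $[-C_2\Delta,C_2\Delta]$.

The functions $\varphi_i=V_i-\mathbf 1_{(-\infty,0)}$ are nonincreasing. For any interval $I$ we have $F_0^{*k}(I)\le\rho_0^{k-1}F_0(0,|I|]$. Thus $\varphi_0$ varies by at most $\omega=CF_0(0,\Delta]$ on intervals of length $2C_2\Delta$.

Put $S=\|\varphi_1-\varphi_0\|_\infty$. Evaluate $J*(\varphi_1-\varphi_0)$ at $x-C_2\Delta$ if $\varphi_1(x)\ge\varphi_0(x)$, and at $x+C_2\Delta$ otherwise. Monotonicity gives
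$$C\epsilon\ge\tfrac34|\varphi_1(x)-\varphi_0(x)|-\omega-\tfrac14S.$$
Taking the supremum over $x$ proves (3.4). □

We turn to relative errors. Put $y=(2/\theta)\log_+(1/\epsilon)$ and
$$q(u,\epsilon)=\begin{cases}\epsilon u,&2r<\theta,\\ \epsilon\,e^{(r-\theta/2)(u\wedge y)}\big(1+(u-y)_+\big),&2r>\theta,\end{cases}$$
$$\beta(u,\epsilon)=q(u,\epsilon)+\frac{\Delta e^{-(\theta-r)u}}{\log(e+\epsilon^{-2}e^{-\theta u})}.$$
The smoothing argument above would leave a bias bound proportional to $e^{-Ru}$. To reach $e^{-\theta u}$, we invert the transform along a staircase contour.

**Proposition 2.** *If $\nu_0,\nu_1\in\mathcal E$ and $\|g\|_w\le\epsilon$, then*
$$|\log\psi_1(u)-\log\psi_0(u)|\le C\beta(u,\epsilon),\qquad u\ge1.$$

*Proof.* Let $c_0$ and $S_0$ be as in Lemma 5 of Appendix A. That lemma bounds the left side by $Cu$, so we may again assume that $\epsilon$ is below a small constant. Put $R=R_0\wedge R_1$ and write $t=\operatorname{Im}s$.

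*Step 1: bounds on $g$ and $B$.* Clearly $\|e^{\tau x}g\|_2\le\epsilon$ for $\tau\le\theta/2$, and $\|g\|_1\le C\epsilon$. If $2r<\theta$, also $\|e^{rx}g\|_1\le C\epsilon$. Lemma 1 gives $|g(x)|\le Ce^{-\theta x}$ for $x\ge1$. Splitting the integrals at $y$, we find
$$\|e^{\tau x}g\|_1+\|e^{\tau x}g\|_2\le C\epsilon e^{(\tau-\theta/2)y}=C\epsilon^{2(1-\tau/\theta)}, \tag{3.7}$$
uniformly for $\tau$ in a compact subset of $(\theta/2,\theta)$.

Let $r_1=\max(r,3\theta/4)$. We claim that
$$|B(s)|\le Ce^{C\Delta|t|}\big(|\tilde g(s)|+\epsilon^2\mathbf 1_{\{\Delta|t|\ge1\}}\big),\qquad0\le\operatorname{Re}s\le r_1. \tag{3.8}$$
On this strip, $|A_i|\le K=L/(c\theta)$ and $|\tilde g|\le\eta=C\epsilon^{2(1-r_1/\theta)}$. If $\eta e^{(K+1)h|s|}\le1/2$, then (3.8) follows from (3.2) and Lemma 2. Otherwise $\Delta|t|\ge1$, because $\epsilon$ is small, and $\epsilon^2e^{C\Delta|t|}\ge1/C$. In that case $|B|\le2K$ suffices.

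*Step 2: the line of inversion.* Put $\delta_0=\frac12\min(c_0,|r-\theta/2|)$ and $\sigma=R-\delta$, where
$$\delta=\begin{cases}\delta_0/u,&2r<\theta,\\ \max(\delta_0,R-\theta/2),&2r>\theta,\ u<y,\\ \delta_0/(1+u-y),&2r>\theta,\ u\ge y.\end{cases}$$
Then $\sigma\ge1/C$, and $\sigma\le\theta/2$ whenever $u<y$. We have
$$Q:=e^{-\sigma u}\Big\{\epsilon+\|e^{\sigma x}g\|_2+\int_{-1}^1\frac{|\tilde g(\sigma+it)|}{(\delta+|t|)^2}dt\Big\}\le Ce^{-Ru}q(u,\epsilon). \tag{3.9}$$
Indeed, in the first case the braces are at most $C\epsilon/\delta$. In the second they are at most $C\epsilon$ by Parseval's identity, and $\delta\le r-\theta/2$. In the third, (3.7) with $\tau=r-\delta\ge\sigma$ bounds them by $C\epsilon e^{(r-\delta-\theta/2)y}/\delta$, and $\delta(u-y)\le\delta_0$.

*Step 3: the contour.* For $0<\operatorname{Re}s<R$, the two-sided Laplace transform of $V_i$ is $1/\{s(1-A_i(s))\}$. Since $V_i$ is monotone and continuous at $u$,
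$$V_1(u)-V_0(u)=\lim_{N\to\infty}\frac1{2\pi i}\int_{\sigma-iN}^{\sigma+iN}e^{-su}\Phi(s)ds,$$
where
$$\Phi=\frac1{s(1-A_1)}-\frac1{s(1-A_0)}=\frac B{s(1-A_0)(1-A_1)}.$$
By Lemma 5(iii), $\Phi$ is analytic where $0<\operatorname{Re}s<\theta$ and $|t|\ge S_0$, and there $|\Phi|\le C|B|/|t|\le C/|t|$.

With a constant $\kappa>0$ to be chosen, set
$$z=\max(1,\epsilon^{-1}e^{-\theta u/2}),\quad\ell=S_0+\kappa\log z,\quad\Omega_0=\frac{S_0}\Delta,\quad\Omega=\frac\ell\Delta,\quad\theta'=\theta-\frac{\theta-r_1}{2u}.$$
Note that $z>1$ exactly when $u<y$. Put $\tau=\theta/2$ in that case and $\tau=\sigma$ otherwise. The quantity $Q'=e^{-\tau u}(\epsilon+\|e^{\tau x}g\|_2)$ satisfies
$$Q'\le2Q,\qquad\text{and}\qquad Q'\le2e^{-\theta u}/z\ \text{ if }z>1. \tag{3.10}$$
By Cauchy's theorem we may integrate along $\operatorname{Re}s=\sigma$ for $|t|\le\Omega_0$, along $\operatorname{Re}s=\tau$ for $\Omega_0\le|t|\le\Omega$, and along $\operatorname{Re}s=\theta'$ for $|t|\ge\Omega$. These pieces are joined by horizontal segments.

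The inner piece contributes at most $CQ$. This follows from Lemma 5(ii) and (3.8), with the Cauchy–Schwarz inequality on $1\le|t|\le\Omega_0$.

By (3.8) and the Cauchy–Schwarz inequality, the middle pieces contribute at most
$$Ce^{C\ell}e^{-\tau u}\big(\sqrt\Delta\,\|e^{\tau x}g\|_2+\epsilon^2\ell\big)\le Ce^{C\ell}(\sqrt\Delta+\epsilon)Q'.$$

On the outer rays, the derivative of $s(1-A_i(s))$ is $1-c^{-1}\int xe^{sx}\nu_i(dx)$. Its modulus is at most $Cu$, because $xe^{\theta'x}\le Cu(e^{\theta x}-1)$. Hence $|\Phi'|\le Cu/t^2$. One integration by parts bounds the contribution of the rays by $Ce^{-\theta u}/\Omega$.

Finally, consider a horizontal segment from $x_1+iv$ to $x_2+iv$. Put $\Psi(s)=e^{-su+(s-iv)^2}B(s)$ and $N(x)=\|\Psi(x+i\,\cdot)\|_2$. Cauchy's formula on the strip and the Cauchy–Schwarz inequality give
$$|\Psi(x+iv)|\le C\Big(\frac{N(x_1)}{\sqrt{x-x_1}}+\frac{N(x_2)}{\sqrt{x_2-x}}\Big),\qquad x_1<x<x_2.$$
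So the segment contributes at most $C\{N(x_1)+N(x_2)\}/|v|$. The Gaussian factor in $\Psi$, (3.8) and $|B|\le2K$ yield
$$N(\sigma)\le Ce^{C\Delta|v|}Q,\qquad N(\tau)\le Ce^{C\Delta|v|}Q',\qquad N(\theta')\le Ce^{-\theta u}.$$

Adding all the pieces, we obtain
$$|V_1(u)-V_0(u)|\le C\big\{Q+e^{C_1\ell}(\sqrt\Delta+\epsilon)Q'+\Delta e^{-\theta u}/\ell\big\},$$
with $C_1$ independent of $\kappa$. Take $\kappa=1/(4C_1)$. If $z=1$, the middle term is at most $CQ$. If $z>1$, then $e^{C_1\ell}\epsilon\le C$ and $e^{C_1\ell}\sqrt\Delta\le1+C\Delta\sqrt z$. By (3.10), the middle term is then at most $CQ+C\Delta e^{-\theta u}/\ell$. Using (3.9) and $R\le r$, we conclude that
$$|V_1(u)-V_0(u)|\le Ce^{-Ru}\beta(u,\epsilon). \tag{3.11}$$

*Step 4: logarithms.* By Lemma 5(i), $\max(V_0(u),V_1(u))\ge c_0e^{-Ru}$. Also $|\rho_1-\rho_0|\le C\epsilon\le Cq$. Thus (3.11) proves the proposition when $\beta$ is below a small constant.

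Otherwise, Lemma 5(i) gives $|\log\psi_1(u)-\log\psi_0(u)|\le C+u|R_1-R_0|$. Lemma 5(ii) at $t=0$ and (3.8) give
$$|R_1-R_0|\le C|B(R)|\le C\|e^{rx}g\|_1.$$
If $2r<\theta$, then $u\|e^{rx}g\|_1\le Cq$. If $2r>\theta$, (3.7) bounds this product by $C(y+(u-y)_+)\epsilon^{2(1-r/\theta)}\le C+Cq$. Since $\beta$ is now bounded below, the result follows. □

**Theorem 1.** *Let $0<\Delta\le1$ and $T=n\Delta\ge1$.*

*(a) For every $\nu\in\mathcal H$, the estimator fitted over $\mathcal H$ satisfies*
$$\mathbb E\sup_{u\ge1}\frac{|\hat\psi(u)-\psi(u)|}{\alpha(u,T^{-1/2})}\le C,\qquad\mathbb E\sup_{u\ge0}|\hat\psi(u)-\psi(u)|\le C\Big(T^{-1/2}+\int_0^\Delta\bar\nu(x)dx\Big).$$

*(b) For every $\nu\in\mathcal E$, the estimator fitted over $\mathcal E$ satisfies*
$$\mathbb E\sup_{u\ge1}\frac{|\log\hat\psi(u)-\log\psi(u)|}{\beta(u,T^{-1/2})}\le C.$$

*Proof.* For $M\ge1$ we have $\alpha(u,M\epsilon)\le CM\alpha(u,\epsilon)$, and likewise for $\beta$. For the logarithmic terms this follows from
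$$\log(e+x)\le(1+2\log M)\log(e+x/M^2).$$
For $q$ with $2r>\theta$, replacing $\epsilon$ by $M\epsilon$ lowers $u\wedge y$ by some $v\ge0$. It therefore multiplies $q$ by at most $M(1+v)e^{-(r-\theta/2)v}\le CM$. The other terms are immediate.

Apply Propositions 1 and 2 with $\nu_0=\nu$, $\nu_1=\hat\nu$ and $\epsilon=MT^{-1/2}$, where $M=1+\sqrt T\|g\|_w$. Lemma 1 gives $\mathbb EM\le C$. □

The next result covers the setting of (1.2).

**Corollary 1.** *Let $p=4$ and $0\ne\nu\in\mathcal H$. Suppose that $\int(1+t^2)^a|A(it)|^2dt\le L'$ for some $a>0$, and that $n\Delta^{2a+2}\le1$. Then, with $C$ depending also on $a$ and $L'$,*
$$\mathbb E|\hat\psi(u)-\psi(u)|\le C\min\Big\{\frac1{(1+u)\sqrt{n\Delta}},\ \frac1{(1+u)^3}\Big\},\qquad u\ge0.$$

*Proof.* If $a\ge1/2$, then $\iint|f(x)-f(v)|^2(x-v)^{-2}dx\,dv<\infty$, with $f=0$ on the negative half-line. The region $v<0<x$ gives $\int_0^\infty f(x)^2x^{-1}dx<\infty$. This is impossible for a nonzero nonincreasing $f$, so $a<1/2$.

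Parseval's identity and the Cauchy–Schwarz inequality now yield
$$F(0,\Delta]\le C\Big(\int\min(\Delta^2,t^{-2})|t|^{-2a}dt\Big)^{1/2}\le C\Delta^{a+1/2}.$$
Also $\Delta\le\Delta^{a+1/2}\le T^{-1/2}$. Use the first bound of Theorem 1(a) for $u\ge1$ and the second for $u<1$. □

**Remark 1.** For bounds in probability in part (a), $\bar\rho$ and $L$ need not be known. Minimize, to within $1$, the criterion
$$\sqrt T\|G_{\nu'}-\hat G\|_w/h+\mu_p(\nu')+(1-\rho(\nu'))^{-1}$$
over all $\nu'$ with $\rho(\nu')<1$. Its expectation at the true measure is at most $C$. With probability at least $1-\eta$, the minimizer and $\nu$ therefore lie in a common class $\mathcal H$ with constants depending on $\eta$, and $\|g\|_w\le C_\eta T^{-1/2}$. Proposition 1 then applies.

## 4. Lower bounds

We call two Lévy measures *indistinguishable* if the laws of $(Z_1,\dots,Z_n)$ under them are within $1/2$ in total variation. By the two-point inequality in Appendix B, it suffices to find such pairs with well separated ruin probabilities. The first pair changes the intensity of one claim size.

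**Lemma 3.** *Let $\nu_0\ge\lambda\delta_x$ with $\lambda>0$. Put $\nu_1=\nu_0+\eta\lambda\delta_x$, where $\eta=\min\{1,(T\lambda)^{-1/2}\}$, and suppose that $\nu_1$ satisfies S. Then the two measures are indistinguishable, even from the whole path on $[0,T]$, and*
$$\psi_1(u)-\psi_0(u)\ge\psi_0(u)\log\frac{\psi_1(u)}{\psi_0(u)}\ge\frac{\eta\lambda}{2c}\,I,\qquad I=\int_0^x\!\!\int_{[0,u]}\psi_0(u-v-v')\,\mathcal U_0(dv)\,dv'.$$

*Proof.* The models differ only in the rate of one independent Poisson component. The Kullback–Leibler divergence is therefore at most
$$T\lambda\{(1+\eta)\log(1+\eta)-\eta\}\le T\lambda\eta^2/2\le1/2.$$
Pinsker's inequality gives the first assertion.

Write $F_0=F'+F''$, where $F''$ has density $\lambda/c$ on $(0,x)$. Then $F_1=F'+(1+\eta)F''$. Expanding (2.1) gives $\psi_1(u)=\sum_jb_j(1+\eta)^j$, with $b_j\ge0$ and $\sum_jb_j=\psi_0(u)$. Marking one factor $F''$, and summing over the factors before and after it, gives $\sum_jjb_j=\lambda I/c$. Now apply Jensen's inequality and $\log(1+\eta)\ge\eta/2$. □

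The second pair hides the exact size of the claims near $u$ behind many small claims. For $a_0,b>0$, let $\Gamma_b(dx)=a_0bx^{-1}e^{-bx}dx$. This is a Gamma Lévy measure with first moment $a_0$.

**Lemma 4.** *Fix a Lévy measure $\nu_*$ with finite first moment, and let $a_0\in(0,1)$ be sufficiently small. For every $u\ge1$ and $\lambda\in(0,1]$, there are $b\ge1/a_0$ and probability measures $\pi_0,\pi_1$ on $[u-\frac12,u+\frac12]$ with the following property. If $t\in[0,1]$ and $\nu_i=t\nu_*+\Gamma_b+\lambda\pi_i$ satisfy S, then $\nu_0,\nu_1$ are indistinguishable and*
$$|\psi_1(u)-\psi_0(u)|\ge\frac{\lambda\Delta}{C\log(e+T\lambda)},$$
*where $C$ may also depend on $a_0$.*

*Proof.* Put $k=\lceil\log_2(2+2T\lambda)\rceil$, $b=(k+1)/(a_0\Delta)$ and $d=a_0\Delta/24$. Take the two measures with $k$ equal moments from Appendix B. Scale them by $d$ and translate them by a common amount, fixed below, to obtain $\pi_0,\pi_1$.

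An increment generated by $\Gamma_b$ has the Gamma density $p_{k+1}$ with shape $k+1$ and rate $b$. From $p_j'=b(p_{j-1}-p_j)$, $j\ge2$, we get $\|p_{k+1}^{(k)}\|_1\le(2b)^k$. Taylor's formula in $L_1$ and the equality of moments give
$$\|(\pi_1-\pi_0)*p_{k+1}\|_1\le\frac{2(2bd)^k}{k!}\le2\Big(\frac{2ebd}k\Big)^k\le2^{1-k}.$$
By (3.2), the difference of the two increment laws is $\Delta\lambda(\pi_1-\pi_0)$ convolved with a mixture of laws. Each of these laws has $p_{k+1}$ as a convolution factor. The total variation distance between the samples is thus at most $T\lambda2^{-k}\le1/2$.

The function
$$D(x)=\frac\lambda c\int(v-x)_+(\pi_1-\pi_0)(dv)$$
is continuous and vanishes outside an interval of length $2d$. At the midpoint of this interval it is at least $\lambda d/(Ck)$, by (B.1). Choose the translation so that $|D|$ attains its maximum at $u$. The supports then lie within $2d$ of $u$.

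For small $a_0$ we have $cF_i(0,2d]\le\int_0^{a_0}\bar\nu_*+2a_0\le c/10$. So $\mathcal U_0*\mathcal U_1$ has a unit atom at zero and mass at most $(10/9)^2-1<1/2$ on $(0,2d]$. Hence (3.1) gives $|V_1(u)-V_0(u)|\ge|D(u)|/2$. Since $\rho_0=\rho_1\le\bar\rho$, the result follows. □

We call $\mathcal E$ *non-degenerate* if it contains a measure $\nu_*$ with adjustment coefficient $r$, $\rho(\nu_*)<\bar\rho$ and $\int(e^{\theta x}-1)\nu_*(dx)<L$. This holds for all sufficiently large $L$: take $\nu_*=cr(e^{rx}-1)^{-1}\delta_x$ with $x$ large. We fix one such $\nu_*$ for each non-degenerate class.

**Theorem 2.** *Let $0<\Delta\le1$, $T=n\Delta\ge1$ and $u\ge1$. With the infimum taken over all estimators based on $Z_1,\dots,Z_n$,*
$$C^{-1}\alpha(u,T^{-1/2})\le\inf_{\tilde\psi}\sup_{\nu\in\mathcal H}\mathbb E|\tilde\psi-\psi(u)|\le C\alpha(u,T^{-1/2}).$$
*If $\mathcal E$ is non-degenerate, then, over positive estimators,*
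$$C^{-1}\beta(u,T^{-1/2})\le\inf_{\tilde\psi}\sup_{\nu\in\mathcal E}\mathbb E|\log\tilde\psi-\log\psi(u)|\le C\beta(u,T^{-1/2}).$$
*If the whole path on $[0,T]$ is observed, the same statements hold with the terms containing $\Delta$ deleted.*

*Proof.* The upper bounds follow from Theorem 1; a fully observed path can be sampled with $\Delta$ arbitrarily small. For the lower bounds we treat the two terms of each rate separately, with $a_0$ a small constant.

*The class $\mathcal H$.* Put $\lambda=a_0u^{-p}$ and apply Lemma 3 with $x=2u$ and $\nu_0=\lambda\delta_x$. The atom of $\mathcal U_0$ at zero and the range $u<v'<2u$ give $I\ge u$. The separation is thus at least
$$C^{-1}u\min\{\lambda,\sqrt{\lambda/T}\},$$
which has the order of the first term of $\alpha$. Lemma 4, with $\nu_*=0$ and the same $\lambda$, gives the second term. All these measures have first and $p$th moments at most $Ca_0$, with $C$ independent of $a_0$, so they belong to $\mathcal H$.

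*The class $\mathcal E$.* Let $\xi_0,\xi_1$ be measures for which $\int(e^{\theta v}-1)\xi_i(dv)$ is sufficiently small. Label them so that $\int(e^{rv}-1)\xi_i(dv)$ is smallest for $i=0$, and put
$$\nu_i=t\nu_*+\xi_i,\qquad t=1-\frac1{cr}\int(e^{rv}-1)\xi_0(dv). \tag{4.1}$$
Then $\nu_0,\nu_1\in\mathcal E$ and $R_0=r$.

First take $\xi_0=\lambda\delta_x$ and $\xi_1=(1+\eta)\lambda\delta_x$, with $\lambda=a_0e^{-\theta x}$, $1\le x\le u$ and $\eta$ as in Lemma 3. Put $u'=u-x+1$. Restricting to $x-1<v'<x$ and using Lemma 5(i), we get
$$I\ge c_0e^{-ru'}\int_{[0,u']}e^{rv}\,\mathcal U_0(dv)\ge C^{-1}u'e^{-ru'}.$$
The last step follows from Wald's identity, since $e^{rv}\mathcal U_0(dv)$ is the renewal measure of a law with mean $A_0'(r)\le C$. As $\psi_0(u)\le e^{-ru}$, Lemma 3 gives
$$\log\frac{\psi_1(u)}{\psi_0(u)}\ge C^{-1}(1+u-x)e^{rx}\min\{e^{-\theta x},T^{-1/2}e^{-\theta x/2}\}.$$
Choose $x=1$ if $2r<\theta$, and $x=\max\{1,u\wedge\theta^{-1}\log T\}$ if $2r>\theta$. The right side is then at least $C^{-1}q(u,T^{-1/2})$.

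Next take $\xi_i=\Gamma_b+\lambda\pi_i$ from Lemma 4, with $\lambda=a_0e^{-\theta u}$. For $b\ge2\theta$ we have $\int(e^{\theta v}-1)\Gamma_b(dv)\le2a_0\theta$, so (4.1) applies. Lemma 4 yields
$$\Big|\frac{\psi_1(u)}{\psi_0(u)}-1\Big|\ge\frac{\Delta e^{-(\theta-r)u}}{C\log(e+Te^{-\theta u})}.$$
The right side is bounded, and $|\log v|\ge\log(1+|v-1|)$ for $v>0$. This gives the second term of $\beta$.

The first terms used only Lemma 3, so they remain lower bounds under continuous observation. □

**Remark 2.** On $\mathcal H$, the ratio of the minimax risks for discrete and continuous observation has order
$$1+\frac{(n\Delta^3u^{-p-2})^{1/2}}{\log(e+T)}.$$
Indeed, for $u^{p+2}\le T$ the logarithm in $\alpha$ has order $\log(e+T)$. For $u^{p+2}>T$, both the ratio and the displayed expression are bounded.

**Remark 3.** On a non-degenerate class $\mathcal E$, fix $\Delta$, let $T\to\infty$ and put $\gamma=\min\{1/2,1-r/\theta\}$. For fixed $u$, the minimax error for $\log\psi(u)$ has order $1/\log T$. For $u=v\log T$ with fixed $v>0$, it is $T^{-\min\{(\theta-r)v,\gamma\}}$ up to logarithmic factors. It tends to zero if and only if $u=o(T^\gamma)$.

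## 5. Examples

We evaluate Theorem 1(b) for the two models simulated by Zhang and Yang (2013). Both have $\rho=0.8$.

**Example 1 (Compound Poisson process).** Let $\nu(dx)=20e^{-x}dx$ and $c=25$. Then $\int(e^{sx}-1)\nu(dx)=20s/(1-s)$, so E holds with $r=0.2$, $\theta=0.9$ and $L=180$. Hence
$$\mathbb E|\log\hat\psi(u)-\log\psi(u)|\le C\big(uT^{-1/2}+\Delta e^{-0.7u}\big),\qquad u\ge1.$$

**Example 2 (Lévy–Gamma process).** Let $\nu(dx)=20x^{-1}e^{-x/2}dx$ and $c=50$. Then $\int(e^{sx}-1)\nu(dx)=-20\log(1-2s)$, so E holds with $r=0.2$, $\theta=0.45$ and $L=47$. The same bound holds with $e^{-u/4}$ in place of $e^{-0.7u}$.

In both examples, the right side of (1.2) exceeds $\psi(u)$ once $u$ is larger than a multiple of $\log T$. By contrast, $\hat\psi(u)/\psi(u)-1=O_{\mathbb P}(u/\sqrt T)$ whenever $2\log T\le u=o(\sqrt T)$, even for $\Delta=1$. This is the order that Shimizu (2021) obtains in parametric models.

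## 6. Conclusions

For $u\ge1$ and $\Delta\le1$, we have found the minimax order of the absolute error on $\mathcal H$ and of the logarithmic error on non-degenerate classes $\mathcal E$. Each rate is the sum of the rate for continuous observation and a sampling term. The sampling term is governed by the largest intensity that the class allows for claims of size near $u$. It is a worst-case quantity, and may be smaller on subclasses with limited small-jump activity.

We have not treated the cases $p\le2$, $2r=\theta$ or $\Delta\to\infty$, and we do not claim that the bound for $u<1$ is sharp. The estimator is defined by an infinite-dimensional minimization, and an efficient way to compute it remains to be found.

## Appendix A. Lemma and Proof

**Lemma 5.** *There are constants $c_0>0$ and $S_0\ge1$ such that every $\nu\in\mathcal E$ has $c_0\le R\le r$ and satisfies:*

*(i) $c_0e^{-Ru}\le\psi(u)\le e^{-Ru}$ for $u\ge0$;*

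*(ii) $|1-A(\sigma+it)|\ge c_0\big(R-\sigma+(|t|\wedge1)\big)$ for $0\le\sigma\le R$;*

*(iii) $|1-A(\sigma+it)|\ge c_0$ for $0\le\sigma\le\theta$ and $|t|\ge S_0$.*

*Proof.* Choose $x_0$ with $e^{\theta x_0}\bar\rho=(1+\bar\rho)/2$. In the formula
$$A(s)=\frac1c\int\frac{e^{sx}-1}s\,\nu(dx),$$
the range $x\le x_0$ contributes at most $(1+\bar\rho)/2$ in modulus. The range $x>x_0$ contributes at most $C/|s|$. This proves (iii).

We have $f(x)\le C/(e^{\theta x}-1)$ and $A(r)\ge1$. Therefore
$$\int_{x_0}^\infty e^{rx}\min\{f(x_0),Ce^{-\theta x}\}dx\ge(1-\bar\rho)/2,$$
which forces $f\ge1/C$ on $(0,x_0]$. It follows that $A'\ge1/C$ on $[0,r]$. The first three derivatives of $A$ are also at most $C$ there. In particular $R\ge(1-\bar\rho)/C$. For $0\le\sigma\le R$,
$$\operatorname{Re}\{1-A(\sigma+it)\}=A(R)-A(\sigma)+\int_0^\infty(1-\cos tx)e^{\sigma x}f(x)dx\ge\frac{R-\sigma+(t^2\wedge1)}C.$$
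Also $|\operatorname{Im}A(\sigma+it)|\ge|t|/C-C|t|^3$. These two bounds give (ii).

Finally, $e^{Rx}F(dx)$ is a probability law. By (2.1), $\psi(u)=e^{-Ru}\mathbb Ee^{-RO_u}$, where $O_u$ is the overshoot over $u$ of a random walk with this step law. Lorden's inequality gives $\mathbb EO_u\le A''(R)/A'(R)\le C$. Jensen's inequality then gives (i). □

## Appendix B. Useful inequalities

**Lorden's inequality** (Lorden (1970)). Consider a random walk with i.i.d. nonnegative steps of mean $m_1>0$ and second moment $m_2$. Its expected overshoot over any level $u\ge0$ is at most $m_2/m_1$.

**Bernstein's approximation bound** (Bernstein (1914)). There is an absolute constant $c_*>0$ such that, for $k\ge1$, every polynomial of degree at most $k$ is at uniform distance at least $c_*/k$ from $|x|$ on $[-1,1]$. By duality (Lepski et al. (1999), Cai and Low (2011)), there are probability measures $\pi_0',\pi_1'$ on $[-1,1]$ with equal moments up to order $k$ and
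$$\int|x|\,(\pi_1'-\pi_0')(dx)\ge2c_*/k. \tag{B.1}$$

**Two-point and Pinsker inequalities** (see Tsybakov (2009), Chapter 2). For laws $P_0,P_1$, real numbers $\vartheta_0,\vartheta_1$ and any statistic $\tilde\vartheta$,
$$\max_i\mathbb E_i|\tilde\vartheta-\vartheta_i|\ge\tfrac12|\vartheta_1-\vartheta_0|\{1-\mathrm{TV}(P_0,P_1)\},\qquad\mathrm{TV}(P_0,P_1)\le\sqrt{\mathrm{KL}(P_1,P_0)/2}.$$
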